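\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\J}{\mathcal{J}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\av}{av}

\begin{document}

\title{Global minimizers in the delta-nabla calculus of variations:
a Hamilton--Jacobi condition with logarithmic memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Euler--Lagrange equations for the product of a delta and a nabla
integral give candidates, but do not tell which of them are minimizers.
For nonnegative continuous Lagrangians and Lipschitz trajectories with
fixed endpoints, we prove a condition of Hamilton--Jacobi type that is
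necessary and sufficient for a global minimum on any time scale. Given a
partition into $N\ge2$ cells, it writes the excess of the functional over
its infimum as a sum of nonnegative terms, each involving the trajectory
only on two cells and at no more than $2\lceil\log_2N\rceil-1$ interior
nodes. For $N=2^k\ge4$ this number is optimal on every time scale, even
for smooth positive Lagrangians.
\end{abstract}


\section{Introduction}

The calculus of variations on time scales has a delta version \cite{B}
and a nabla version \cite{NT}, concerned respectively with
\[
\J_\Delta(y)=\int_a^bL_\Delta\left(t,y^\sigma(t),y^\Delta(t)\right)\Delta t,
\qquad
\J_\nabla(y)=\int_a^bL_\nabla\left(t,y^\rho(t),y^\nabla(t)\right)\nabla t.
\]
Malinowska and Torres \cite{MT} brought the two together in the nonlocal
functional
\begin{equation}
\label{eq:J}
\J(y)=\J_\Delta(y)\,\J_\nabla(y)
\end{equation}
and found its Euler--Lagrange equations. For $\T=\R$ such products go
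back to Euler; see \cite{CLP}. Necessary conditions have since been
obtained for free endpoints, isoperimetric constraints and general
compositions \cite{DT,MT:iso,T}. The question of sufficient conditions
was posed as an open problem in \cite[Section~6]{MT:iso}.

For a single integral, the classical way to prove global minimality is
Carath\'eodory's \cite{C}. One subtracts a total derivative from the
Lagrangian, so that the candidate minimizes the new integrand at each
instant. On the real line this gives
\begin{equation}
\label{eq:W}
\J_\Delta(y)-\inf\J_\Delta=\int_a^bE\left(t,y(t),y'(t)\right)dt,
\qquad E\ge0.
\end{equation}
Related methods for a single delta integral are developed in
\cite{MT:L,HZ}. For multiple integrals, Weyl \cite{W} replaced the total
derivative by a divergence. Calibrations for nonlocal double integrals
are constructed in \cite{CEF}, assuming ellipticity and a field of
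extremals.

For nonnegative factors there is also the elementary identity
\[
2\sqrt{\inf\J}
=\inf_{\lambda>0}\,\inf_y\left(\lambda\J_\Delta(y)+\lambda^{-1}\J_\nabla(y)\right),
\]
which is standard in multiplicative programming \cite{KK}. It replaces
\eqref{eq:J} by a continuum of ordinary problems, but it gives no
counterpart of \eqref{eq:W}. With finitely many times and states, the
inner problem is the parametric shortest path problem. Its number of
breakpoints was bounded above by Gusfield, using bisection, and below by
Carstensen and by Mulmuley and Shah; see \cite{GR,MS}.

In this paper we show that Carath\'eodory's method is complete for
minimizing \eqref{eq:J} with nonnegative Lagrangians, provided the
verification functions may remember a few values of the trajectory. We
also find how many values are needed. Divide $[a,b]$ into $N$ cells.
Theorem~\ref{thm:main} gives a necessary and sufficient condition for a
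global minimum among Lipschitz functions with fixed endpoints. Each of
its inequalities involves two cells and at most
$2\lceil\log_2N\rceil-1$ interior nodes, and no convexity or field of
extremals is assumed. Theorem~\ref{thm:sharp} shows that for $N=2^k\ge4$
not one node can be spared. It follows that, on the real line, no formula
like \eqref{eq:W} with a fixed number of integrations holds for all
smooth positive Lagrangians (Corollary~\ref{cor:R}).


\section{Our goal}

Let $\T$ be a time scale, with jump operators $\sigma$ and $\rho$.
Intervals with endpoints in $\T$ are understood to be intersected with
$\T$. Let $L_\Delta$ and $L_\nabla$ be continuous on $[a,b]\times\R^2$,
and let $\A$ be the class of Lipschitz functions $y:[a,b]\to\R$ with
$y(a)=\alpha$ and $y(b)=\beta$. Integrals are Lebesgue delta and nabla
integrals. The derivatives of $y\in\A$ exist almost everywhere for the
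corresponding measures, and the fundamental theorem of calculus holds
\cite{CV}. The class $\A$ contains the admissible functions of \cite{MT}.
We put $m=\inf_{\A}\J$.

Fix \emph{nodes} $a=t_0<t_1<\dots<t_N=b$ in $\T$, with $N\ge2$. The $s$th
\emph{cell} is $C_s=[t_{s-1},t_s]$. Let $A_s(y)$ and $B_s(y)$ be the
parts of $\J_\Delta(y)$ and $\J_\nabla(y)$ obtained by integrating from
$t_{s-1}$ to $t_s$. They depend only on $y|_{C_s}$, and
\[
\J(y)=\sum_{s,r=1}^NA_s(y)B_r(y).
\]
On a finite time scale one may take every point as a node.

\begin{definition}
\label{def:cert}
A certificate of order $q$ is an identity
\[
\J(y)-m=\sum_T\mathcal E_T(y)\quad\text{for all }y\in\A,
\qquad \mathcal E_T\ge0.
\]
Here $T$ runs over the sets of at most $q$ interior nodes, and
$\mathcal E_T(y)$ depends only on the values of $y$ on $T$ and on the
cells with both endpoints in $T\cup\{a,b\}$.
\end{definition}

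With finitely many times and states, these are the certificates of the
Sherali--Adams hierarchy \cite{SA}. A single integral $\sum_sA_s$ with
nonnegative Lagrangian has a certificate of order $2$. Its terms are
$A_s(y)-S_s(y(t_s))+S_{s-1}(y(t_{s-1}))$, where $S_i(x)$ is the infimum
of the cost of going from $(a,\alpha)$ to $(t_i,x)$.

\medskip

We want to know the following. \emph{What replaces the Hamilton--Jacobi
inequality for the product \eqref{eq:J}, and what is its least possible
order?}

\medskip

The answer uses repeated bisection. Starting from the index interval
$[0,N]$, split each interval $[i',i'']$ with $i''-i'\ge2$ at
$\lfloor(i'+i'')/2\rfloor$. This gives a binary tree $\mathcal D$ of
depth $\lceil\log_2N\rceil$, whose leaves $[s-1,s]$ correspond to the
cells. For $I\in\mathcal D$, let $P(I)$ be the set of splitting points of
the strict ancestors of $I$. Each $i$ with $0<i<N$ splits exactly one
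$I$, and we put $\pi(i)=P(I)\cup\{i\}$. For instance, $\pi(3)=\{4,2,3\}$
when $N=8$. With $\pi(0)=\pi(N)=\emptyset$ we have
\begin{equation}
\label{eq:leaf}
P([s-1,s])=\pi(s-1)\cup\pi(s).
\end{equation}
The \emph{memory} at node $i$ and the \emph{record} of cell $s$ are
\[
M_i(y)=\bigl(y(t_j)\bigr)_{j\in\pi(i)},\qquad
R_s(y)=\bigl(M_{s-1}(y),\,y|_{C_s},\,M_s(y)\bigr).
\]

\begin{definition}
A system of potentials consists of real functions $\Phi_{ir}$ of
$(M_i,R_r)$ and $\Psi_{si}$ of $(R_s,M_i)$, for $0\le i\le N$ and
$1\le s,r\le N$, which vanish when $i=0$ or $i=N$. Its modified
integrands are
\begin{equation}
\label{eq:mod}
\mathcal L_{sr}=A_sB_r-\left(\Phi_{sr}-\Phi_{s-1,r}\right)
-\left(\Psi_{sr}-\Psi_{s,r-1}\right).
\end{equation}
\end{definition}

As in Weyl's theory, we have subtracted a divergence. Thus
$\sum_{s,r}\mathcal L_{sr}=\J$. Moreover, $\mathcal L_{sr}$ depends only
on $(R_s,R_r)$.


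\section{Preliminaries to the main results}

If $y',y''\in\A$ agree at a node, their \emph{splice} equals $y'$ up to
that node and $y''$ after it. The class $\A$ is closed under splicing,
and every finite subset of $\A$ lies in a finite subset that is closed
under splicing.

We call measures $\mu_{sr}$, $1\le s,r\le N$, on a finite subset of $\A$
\emph{coherent} if, for $0<i<N$ and all $s,r$,
\begin{itemize}
\item $(M_i,R_r)$ has the same distribution under $\mu_{ir}$ and
$\mu_{i+1,r}$;
\item $(R_s,M_i)$ has the same distribution under $\mu_{si}$ and
$\mu_{s,i+1}$.
\end{itemize}
Coherent measures are not required to come from a single random
trajectory. The next lemma, which is the heart of the paper, says that
this freedom does not lower the product. Its proof combines Fr\'echet's
bound for the probability of an intersection with a greedy ordering,
similar to the one known for flows in series-parallel networks
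\cite{BBT}.

\begin{lemma}
\label{lem:coh}
Let $L_\Delta,L_\nabla\ge0$, let $\F\subset\A$ be finite and closed under
splicing, and let $\mu_{sr}$ be coherent probability measures on $\F$.
Then
\[
\sum_{s,r=1}^N\int A_sB_r\,d\mu_{sr}\ \ge\ \min_{\F}\J.
\]
\end{lemma}

\begin{proof}
An \emph{item} of cell $s$ is a pair $e=(s,R_s(y))$ with $y\in\F$. It has
the costs $A(e)=A_s(y)$ and $B(e)=B_s(y)$. We prove the inequality for
arbitrary nonnegative costs on the items. Both sides are continuous and
homogeneous of degree two in the costs, so we may assume that the costs
are integers.

\emph{Step 1: flows.} A \emph{flow} is a nonnegative weight $g$ on the
items such that, for $0<i<N$, the weights on cells $i$ and $i+1$ induce
the same distribution of $M_i$. All cells then carry the same total
weight $|g|$.

For items $e$ of cell $s$ and $e'$ of cell $r$, let $\mu(e,e')$ be the
$\mu_{sr}$-probability that $y$ has both items, and put $f(e)=\mu(e,e)$.
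By coherence, $\mu(e,\cdot)$ and $\mu(\cdot,e)$ are flows. Computing
their total weights on the cell of $e$ gives
\begin{equation}
\label{eq:marg}
|\mu(e,\cdot)|=|\mu(\cdot,e)|=f(e).
\end{equation}
Hence $f$ is the sum of the flows $\mu(\cdot,e')$ over the items $e'$ of
cell $1$. So $f$ is a flow, and $|f|=1$.

\emph{Step 2: cuts.} A \emph{state} is a pair $u=(I,\xi)$, where
$I\in\mathcal D$ and $\xi$ lists the values of some $y\in\F$ at the nodes
indexed by $P(I)$. An item is \emph{under} $u$ if its cell lies in $I$
and its record agrees with $\xi$; this makes sense by \eqref{eq:leaf}.
For a flow $g$, let $g[u]$ be the weight of the items under $u$ in one
cell of $I$. The choice of cell does not matter, because
$\pi(i)\supset P(I)$ for every $i$ interior to $I$.

Suppose that $I$ is split at $i$ into $I'$ and $I''$. Each value $\eta$
of $M_i$ on $\F$ that extends $\xi$ gives two states $u'_\eta=(I',\eta)$
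and $u''_\eta=(I'',\eta)$. Every item under $u$ is under exactly one of
these states, and every flow satisfies
\begin{equation}
\label{eq:split}
g[u'_\eta]=g[u''_\eta],\qquad g[u]=\sum_\eta g[u'_\eta].
\end{equation}

A \emph{cut} under $u$ is a set $E$ of items under $u$ such that
$g(E)\le g[u]$ for every flow $g$. We claim that each state $u=(I,\xi)$
has two sequences of cuts $(E_n)_{n\ge1}$ and $(F_n)_{n\ge1}$, eventually
empty, with $f(E_n)$ and $f(F_n)$ nonincreasing, such that:
\begin{itemize}
\item[(a)] each item $e$ under $u$ lies in exactly $A(e)$ of the $E_n$
and in exactly $B(e)$ of the $F_n$;
\item[(b)] if $x,z\ge0$ are integers and $f(E_{x+1})+f(F_{z+1})<f[u]$,
then some $y\in\F$ agreeing with $\xi$ has total $A$-cost at most $x$ and
total $B$-cost at most $z$ on the cells of $I$.
\end{itemize}

If $I$ is a leaf, every set of items under $u$ is a cut. Take
$E_n=\{A\ge n\}$ and $F_n=\{B\ge n\}$. Under the hypothesis of (b), some
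item under $u$ lies in neither $E_{x+1}$ nor $F_{z+1}$, as required.

Otherwise we use induction. For each $\eta$, merge the sequences $(E'_n)$
of $u'_\eta$ and $(E''_n)$ of $u''_\eta$ into one sequence $(E^\eta_n)$
of nonincreasing $f$-weight, keeping the order within each and leaving
the empty tails to the end. Define $(F^\eta_n)$ in the same way, and put
\[
E_n=\bigcup_\eta E_n^\eta,\qquad F_n=\bigcup_\eta F_n^\eta.
\]
These are disjoint unions, and they are cuts under $u$ by
\eqref{eq:split}. Their $f$-weights are nonincreasing, and (a) holds.

Under the hypothesis of (b), \eqref{eq:split} gives an $\eta$ with
\[
f(E^\eta_{x+1})+f(F^\eta_{z+1})<f[u'_\eta]=f[u''_\eta].
\]
Let the first $x$ terms of $(E_n^\eta)$ use $x'$ terms of $(E'_n)$ and
$x''$ terms of $(E''_n)$. Then $x'+x''\le x$, and both $f(E'_{x'+1})$ and
$f(E''_{x''+1})$ are at most $f(E^\eta_{x+1})$. Define $z'$ and $z''$
likewise. By (b) for the two halves, there are $y',y''\in\F$ agreeing
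with $\eta$, with costs at most $(x',z')$ on $I'$ and at most $(x'',z'')$
on $I''$, respectively. Their splice at $t_i$ proves (b), and with it the
claim.

\emph{Step 3: the estimate.} Take the sequences of the root state, for
which $g[u]=|g|$. Let $E$ and $F$ be cuts under this state, and put
$g=f-\sum_{e'\in F}\mu(\cdot,e')$. Since $F$ is a cut, \eqref{eq:marg}
shows that $g\ge0$. So $g$ is a flow, with $|g|=1-f(F)$. Since $E$ is a
cut, $g(E)\le1-f(F)$. Therefore
\[
\mu(E\times F)\ge\bigl(f(E)+f(F)-1\bigr)_+.
\]
The right side is the length of the set of $\theta\in(0,1)$ with
$f(E)\ge\theta$ and $f(F)\ge1-\theta$. Let $x(\theta)$ count the $n$ with
$f(E_n)\ge\theta$, and let $z(\theta)$ count those with
$f(F_n)\ge1-\theta$. By (a),
\[
\sum_{e,e'}A(e)B(e')\mu(e,e')=\sum_{n,n'}\mu(E_n\times F_{n'})
\ge\int_0^1x(\theta)z(\theta)\,d\theta.
\]
For each $\theta$ we have
$f(E_{x(\theta)+1})+f(F_{z(\theta)+1})<\theta+(1-\theta)=1$. So (b) gives
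$x(\theta)z(\theta)\ge\min_\F\J$, and the lemma follows.
\end{proof}

The remaining three lemmas are used for the lower bound. The idea of
reading a parameter digit by digit along a trajectory comes from the
constructions for parametric shortest paths \cite{GR,MS}.

Let $h\ge1$, and list the vertices $\omega$ of $\{0,1\}^h$ in reflected
Gray order: first the list for $h-1$ with $\omega_h=0$, then its reverse
with $\omega_h=1$. Two consecutive vertices form a \emph{step}. They
differ in one coordinate, the \emph{direction} of the step. A
\emph{$j$-block} is a set of vertices with prescribed
$\omega_{j+1},\dots,\omega_h$. It is connected by steps of directions at
most $j$.

For a function $v$ on the cube, let
$\partial_jv=v|_{\omega_j=1}-v|_{\omega_j=0}$. For a function that does
not depend on $\omega_j$, let $\av_j$ denote its mean over the steps of
direction $j$. Put
\[
D_j=\av_j\partial_jv,\qquad Q_{jj}=\av_j(\partial_jv)^2,\qquad
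Q_{ij}=Q_{ji}=\tfrac12\av_j\partial_i\partial_j(v^2)\quad(i<j).
\]
Given an integer $S\ge1$, let $\varepsilon=2^{-h}/(16S^2)$ and
\[
X(v)=\sum_j\varepsilon^jD_j,\qquad
Q(v)=\sum_{i,j}\varepsilon^{i+j}Q_{ij}.
\]
Thus $X$ is linear, while $Q$ is a combination of the squares
$v(\omega)^2$ and, with positive coefficients, of the squared increments
along steps.

\begin{lemma}
\label{lem:cube}
If $v$ is integer valued and $|v|\le S$, then $Q(v)\ge X(v)^2$, with
equality if and only if $v$ is an affine function of $\omega$.
\end{lemma}

\begin{proof}
Call a direction $j$ regular if $\partial_jv$ has the same value on all
steps of direction $j$. Suppose that $1,\dots,i$ are regular. Then
$v-\sum_{j\le i}D_j\omega_j$ is constant on each $i$-block, so
$\partial_iv\equiv D_i$. Hence
$\partial_i\partial_j(v^2)=2D_i\partial_jv$ for $j>i$, and
$Q_{ij}=D_iD_j$ for all $j\ge i$. In particular, if all directions are
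regular, then $v$ is affine and $Q=X^2$.

Otherwise $v$ is not affine. Let $l$ be the first irregular direction, so
that
\[
Q-X^2=\sum_{i,j\ge l}\varepsilon^{i+j}(Q_{ij}-D_iD_j).
\]
The differences $Q_{jj}-D_j^2$ are variances, hence nonnegative. For
$j=l$ we have the variance of $n\le2^{h-1}$ integers that are not all
equal, which is at least $(n-1)/n^2\ge2^{-h}$. For $i\ne j$ we have
$|Q_{ij}-D_iD_j|\le5S^2$, and the corresponding weights
$\varepsilon^{i+j}$ add up to at most $3\varepsilon^{2l+1}$. Thus
$Q-X^2\ge\varepsilon^{2l}(2^{-h}-15S^2\varepsilon)>0$.
\end{proof}

Next we build a family that cannot be told apart from the zero function
by looking at $h$ vertices, although $X$ is positive on all its nonzero
members.

\begin{lemma}
\label{lem:family}
There are finite sets $Y_\omega\subset\mathbb Z$ containing $0$, numbers
$\Gamma_j\ge0$, and finitely supported functions
$g_j:\mathbb Z\to\{0,1\}$ with the following properties. Let $\mathcal V$
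be the set of $v$ such that $v(\omega)\in Y_\omega$ at every vertex and
$\partial_jv\ge-\Gamma_j$ on every step of direction $j$. Choose $S$ with
all $Y_\omega\subset[-S,S]$, and put
$G(v)=1-\sum_j\av_jg_j(\partial_jv)$. Then:
\begin{itemize}
\item[(i)] $X(v)>0$ for all nonzero $v\in\mathcal V$;
\item[(ii)] $G(0)=1$, and $G(v)\ge0$ for all affine $v\in\mathcal V$;
\item[(iii)] for every set of at most $h$ vertices there is an affine
$z\in\mathcal V$ that vanishes on it and has $G(z)=0$.
\end{itemize}
\end{lemma}

\begin{proof}
An affine function has $h+1$ coefficients. So for each set of $h$
vertices we can choose a nonzero affine function with integer
coefficients that vanishes on it. This function is not constant. Call the
first $j$ for which its $j$th slope is nonzero its \emph{lead}, and choose
its sign so that this leading slope is positive. List these functions as
$\zeta_1,\zeta_2,\dots$ in order of nondecreasing lead.

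Let $H=\max_{p,\omega}|\zeta_p(\omega)|$, $\Lambda=4H+1$ and
$z_p=\Lambda^p\zeta_p$. A nonzero value of $z_p$ determines $p$. Let
$Y_\omega$ consist of $0$ and all $z_p(\omega)$. Let $\Gamma_j$ be the
largest $|\partial_jz_p|$ among the $z_p$ of lead less than $j$, or $0$
if there are none. Let $g_j$ be the indicator of the set of leading
slopes of the $z_p$ of lead $j$. Then every $z_p$ belongs to
$\mathcal V$, and $G(0)=1$.

(i) If $v\in\mathcal V$ is a nonzero constant on a $j$-block, then it
coincides there with a single $z_p$, whose lead must exceed $j$. Taking
$j=h$, we see that a nonzero $v\in\mathcal V$ is not constant. Let $l$ be
the least direction of a step with nonzero increment. Then $v$ is
constant on $(l-1)$-blocks, so its nonzero values come from functions
$z_p$ of lead at least $l$. If $p_0$ is the first index with such a lead,
all values of $v$ are multiples of $\Lambda^{p_0}$, whereas
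$\Gamma_l\le2H\Lambda^{p_0-1}<\Lambda^{p_0}$. Hence $\partial_lv\ge0$ on
all steps of direction $l$, and $\partial_lv\ge1$ on one of them. Since
$D_j=0$ for $j<l$ and $|D_j|\le2S$ for $j>l$, we get
$X(v)\ge\varepsilon^l(2^{-h}-4S\varepsilon)>0$.

(ii) Let $v\in\mathcal V$ be affine with $g_j(\partial_jv)=1$, so that
$\partial_jv=\partial_jz_p$ for some $z_p$ of lead $j$. Along every edge
of the cube in direction $j$ we have
$v(\omega')-v(\omega)=\Lambda^p\partial_j\zeta_p\ne0$. This is a relation
among powers of $\Lambda$ whose collected coefficients are integers of
modulus at most $4H<\Lambda$. So it holds for each power separately,
which forces $v(\omega)\in\{0,z_p(\omega)\}$ at every vertex. Now $z_p$
has a zero, and hence vanishes on a whole $(j-1)$-block. So does $v$, and
therefore $j$ is the lead of $v$. Thus $g_j(\partial_jv)=1$ for at most
one $j$, and $G(v)\ge0$.

(iii) For $v=z_p$ there is exactly one such $j$, so $G(z_p)=0$. Every set
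of at most $h$ vertices lies in the zero set of some $z_p$.
\end{proof}

Finally, we pass from functions of nodal values to integrals on the given
time scale. We identify a vector $(y_0,\dots,y_N)$, where $y_0=\alpha$
and $y_N=\beta$, with the function in $\A$ that has these nodal values
and is affine on each cell.

\begin{lemma}
\label{lem:real}
Let $K_s,U_i,V_i$ be smooth positive functions on $\R$ with
$\inf K_s''>0$, and define on vectors
\begin{equation}
\label{eq:star}
J^*(y)=\Bigl(\sum_{s=1}^NK_s(y_s-y_{s-1})+\sum_{i=1}^{N-1}U_i(y_i)\Bigr)
\Bigl(\frac12+\sum_{i=1}^{N-1}V_i(y_i)\Bigr).
\end{equation}
There are smooth positive Lagrangians $L^n_\Delta=K^n(t,v)+U^n(t,y)$ and
$L^n_\nabla=V^n(t,y)$, with $K^n_{vv}>0$, whose functionals $\J^n$
satisfy $\J^n(y)\to J^*(y)$ for every vector $y$, and
$\liminf_n\inf_\A\J^n\ge\inf J^*$.
\end{lemma}

\begin{proof}
For $0<i<N$ there are smooth $\chi^n_i\ge0$ with delta integral $1$ such
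that $\int_a^b\chi_i^nu^\sigma\Delta t\to u(t_i)$ for every continuous
$u$. Indeed, if $t_i$ is left-dense, normalize a function that is
positive exactly for $t_i-1/n<t<t_i$. If $t_i$ is left-scattered,
normalize a bump with maximum at $\rho(t_i)$ and support shrinking to
that point, which is an atom of the delta measure. Symmetrically, choose
$\tilde\chi_i^n$ for the nabla integral and $u^\rho$.

For large $n$, let $(\varphi^n_s)_{s=1}^N$ be a smooth partition of unity
with $\varphi_s^n(t)=1$ for $t_{s-1}\le t\le t_s-1/n$. With
$\ell_s=t_s-t_{s-1}$, put
\begin{align*}
L^n_\Delta(t,y,v)&=\sum_s\varphi^n_s(t)\frac{K_s(\ell_sv)}{\ell_s}
+\sum_i\chi^n_i(t)U_i(y),\\
L^n_\nabla(t,y,v)&=\frac1{2(b-a)}+\sum_i\tilde\chi^n_i(t)V_i(y).
\end{align*}
On $[a,b)$ the function $\varphi_s^n$ tends pointwise to the indicator of
$[t_{s-1},t_s)$. Hence $\J^n(y)\to J^*(y)$ for every vector $y$.

Choose $y^n\in\A$ with $\J^n(y^n)\le\inf_\A\J^n+1/n$. These values are
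bounded. The second factor is at least $1/2$, and $L^n_\Delta\ge cv^2$
with $c>0$ independent of $n$. By the Cauchy--Schwarz inequality, the
$y^n$ are uniformly H\"older continuous. Pass to a subsequence that
realizes the lower limit and converges uniformly to some $y$. The terms
containing $U_i$ and $V_i$ then converge to $U_i(y(t_i))$ and
$V_i(y(t_i))$.

Let $t_s^n$ be the least point of $\T$ that is at least $t_s-1/n$, and
put $\theta_n=(t^n_s-t_{s-1})/\ell_s$, so that $\theta_n\to1$. By
positivity, and by Jensen's inequality on $[t_{s-1},t_s^n)$, the term
containing $K_s$ is at least
\[
\theta_nK_s\bigl((y^n(t_s^n)-y^n(t_{s-1}))/\theta_n\bigr),
\]
which tends to $K_s(y(t_s)-y(t_{s-1}))$. So the lower limit is at least
$J^*(y(t_0),\dots,y(t_N))$.
\end{proof}


\section{Main Results}

We consider the problem of minimizing \eqref{eq:J} over $\A$. The time
scale, the boundary values and the nodes are arbitrary.

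\begin{theorem}{\rm (The delta-nabla Hamilton--Jacobi condition).}
\label{thm:main}
Let $L_\Delta$ and $L_\nabla$ be continuous and nonnegative. There is a
system of potentials such that
\begin{equation}
\label{eq:HJ}
\mathcal L_{sr}(y)\ge\frac m{N^2}
\qquad\text{for all }y\in\A\text{ and }1\le s,r\le N.
\end{equation}
Consequently:
\begin{itemize}
\item[(i)] $\hat y\in\A$ is a global minimizer of $\J$ if and only if,
for some system of potentials, $\hat y$ minimizes every
$\mathcal L_{sr}$ over $\A$;
\item[(ii)] $\J$ has a certificate of order $2\lceil\log_2N\rceil-1$.
\end{itemize}
\end{theorem}

\begin{remark}
No regularity of the potentials is asserted. The only property of $\A$
used in the proof is closure under splicing. The theorem therefore also
holds for vector-valued trajectories, and under pointwise constraints on
the state and its derivatives that leave the class nonempty.
\end{remark}

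\begin{proof}
First let $\F\subset\A$ be finite, nonempty and closed under splicing.
For $y\in\F$, the conditions \eqref{eq:HJ} form a finite system of linear
inequalities in the values of the potentials. Suppose that it has no
solution. By Farkas' lemma there are weights $\mu_{sr}(y)\ge0$ such that
all the unknowns cancel in $\sum_{s,r,y}\mu_{sr}(y)\mathcal L_{sr}(y)$,
and
\[
\sum_{s,r}\int\Bigl(A_sB_r-\frac m{N^2}\Bigr)d\mu_{sr}<0.
\]
By \eqref{eq:mod}, the cancellation says precisely that the $\mu_{sr}$
are coherent. In particular they have a common mass. It is positive, and
we normalize it to $1$. Then
$\sum_{s,r}\int A_sB_r\,d\mu_{sr}<m\le\min_\F\J$, contrary to
Lemma~\ref{lem:coh}. So \eqref{eq:HJ} can be satisfied on $\F$.

To pass to $\A$, consider the compact product space
\[
\Sigma=\prod_{1\le s,r\le N,\ y\in\A}\{w\in\R:0\le w\le\J(y)-m\}.
\]
Let $Z_\F$ be the set of $(w_{sr}(y))\in\Sigma$ for which the equations
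\begin{equation}
\label{eq:slack}
\mathcal L_{sr}(y)=\frac m{N^2}+w_{sr}(y),
\end{equation}
taken for all $s,r$ and all $y\in\F$, can be solved for the potentials.
This set is closed, since it is defined by requiring finitely many
coordinates to lie in an affine subspace. It is nonempty, since the
slacks of a solution of \eqref{eq:HJ} on $\F$ are nonnegative and add up
to $\J(y)-m$. Any finitely many sets $\F$ lie in a single one. By
compactness, the sets $Z_\F$ have a common point $w$.

For this $w$, every finite part of the system \eqref{eq:slack}, with
$y\in\A$, is solvable. Each equation contains finitely many unknowns. So
the equations consistently prescribe a linear functional on a subspace of
the vector space that has the unknowns as a basis. Any linear extension
of this functional solves the whole system. This proves \eqref{eq:HJ}.

If $\hat y$ minimizes every $\mathcal L_{sr}$, then it minimizes their
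sum $\J$. Conversely, if $\J(\hat y)=m$, then equality holds at $\hat y$
in each of the $N^2$ inequalities \eqref{eq:HJ}. This proves (i).

Finally, $\J-m=\sum_{s,r}(\mathcal L_{sr}-m/N^2)$. By \eqref{eq:leaf},
the term with indices $s,r$ involves only the cells $C_s,C_r$ and the
nodes indexed by $P([s-1,s])\cup P([r-1,r])$. These nodes include the
endpoints of the two cells other than $a$ and $b$. Each of the two index
sets has at most $\lceil\log_2N\rceil$ elements, and both contain
$\lfloor N/2\rfloor$. This proves (ii).
\end{proof}

No other choice of remembered nodes does better when $N$ is a power of
two.

\begin{theorem}{\rm (Sharpness of the order).}
\label{thm:sharp}
Let $k\ge2$ and $N\ge2^k$. There are smooth positive Lagrangians
\[
L_\Delta=K(t,v)+U(t,y),\qquad L_\nabla=V(t,y),\qquad K_{vv}>0,
\]
for which $\J$ has no certificate of order $2k-2$. Hence, for $N=2^k$,
the least order that suffices for all nonnegative continuous Lagrangians
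is exactly $2k-1$.
\end{theorem}

\begin{proof}
We construct a function of the form \eqref{eq:star} and apply
Lemma~\ref{lem:real}. That form is preserved by translating the nodal
values, so we write the proof for $\alpha=\beta=0$.

\emph{Step 1: a finite model.} Let $h=k-1$, and take the objects of
Lemma~\ref{lem:family}. Identify the indices $1,\dots,2^h$ with one copy
of the cube and the indices $2^h+1,\dots,2^k$ with a second copy, both in
Gray order. Write $v$ and $w$ for the restrictions of a vector $y$ to the
two copies. Let $\mathcal Y$ be the finite set of vectors with
$v,w\in\mathcal V$ and $y_i=0$ for $i\ge2^k$. For $\delta>0$, put
\[
Z(y)=X(v)-X(w),\qquad
W(y)=Q(v)+Q(w)+\delta\bigl(G(v)+G(w)-1\bigr).
\]
Then
\begin{multline}
\label{eq:model}
W-Z^2=\bigl(Q(v)-X(v)^2\bigr)+\bigl(Q(w)-X(w)^2\bigr)+2X(v)X(w)\\
+\delta\bigl(G(v)+G(w)-1\bigr).
\end{multline}
By Lemmas~\ref{lem:cube} and \ref{lem:family}(i), the first three terms
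are nonnegative on $\mathcal Y$. If they all vanish, then $v$ and $w$ are
affine and one of them is zero. In that case the last term is nonnegative
by Lemma~\ref{lem:family}(ii). Since $\mathcal Y$ is finite, $W-Z^2\ge0$
on $\mathcal Y$ for all small $\delta$. At $y=0$ the value is $\delta$.

Let $T$ be a set of at most $2k-2=2h$ interior nodes. Either it has at
most $h$ nodes in the first copy, or it has at most $h-1$ in the second.
In the latter case we add to these the node $t_{2^k}$. Apply
Lemma~\ref{lem:family}(iii) in the copy concerned, and extend the
function so obtained by zero. By \eqref{eq:model}, this gives a vector
$y^T\in\mathcal Y$ with
\[
y^T=0\ \text{ on }T,\qquad (W-Z^2)(y^T)=0.
\]

\emph{Step 2: real nodal values.} The function $Z$ is a sum of functions
of single coordinates. Up to a constant, $W$ is a sum of functions of
single coordinates and of functions of the increments $d=y_s-y_{s-1}$.
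The latter are positive multiples of
$\varepsilon^{2j}d^2-\delta g_j(\pm d)$. Extend each $g_j$ to a smooth
function with compact support, and fix $\delta$ so small that, in
addition, these functions of $d$ are convex. Replace the functions of
single coordinates by smooth functions with compact support that agree
with them on $[-S,S]$. Now $Z$ is bounded and $W$ is bounded below on
$\R^{N-1}$, and nothing has changed on $\mathcal Y$.

The set $\mathcal Y$ is the zero set of a function
\[
\Pi(y)=\sum_i\beta_i(y_i)+\sum_s\psi_s(y_s-y_{s-1}),
\]
where all terms are smooth and nonnegative, each $\beta_i$ equals $1$
outside a compact set, and each $\psi_s$ is convex. Indeed, $\mathcal Y$
is defined by confining the coordinates to finite sets and some
increments to half-lines. Outside any neighborhood of $\mathcal Y$, the
function $\Pi$ is bounded away from zero.

Fix $0<\gamma<\delta/(5+8\cdot2^N)$. Add to $W$ a large multiple of $\Pi$
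and a small positive multiple of $\sum_s(y_s-y_{s-1})^2$. With this new
$W$, the function $\Theta=W-Z^2$ satisfies
\[
\Theta\ge-\gamma\ \text{ on }\R^{N-1},\qquad \Theta(0)=\delta,\qquad
0\le\Theta(y^T)\le\gamma\ \text{ for all }T.
\]

\emph{Step 3: a product.} For $\lambda>0$, put
\[
J^*=(1+\lambda Z+\lambda^2W)(1-\lambda Z)
=1+\lambda^2\bigl((1-\lambda Z)\Theta-\lambda Z^3\bigr).
\]
The terms of $Z$ are bounded and those of $W$ are bounded below. For
small $\lambda$ we can therefore share the constant $1$ in each factor
among its terms so that $J^*$ has the form \eqref{eq:star}. Since
$Z(0)=0$, for small $\lambda$ we also have
\[
\inf J^*\ge1-3\gamma\lambda^2,\qquad J^*(y^T)\le1+3\gamma\lambda^2,
\qquad J^*(0)=1+\delta\lambda^2.
\]
Fix such a $\lambda$. Lemma~\ref{lem:real} gives Lagrangians of the
stated form with
\[
m\ge1-4\gamma\lambda^2,\qquad \J(y^T)\le1+4\gamma\lambda^2,\qquad
\J(0)\ge1+(\delta-\gamma)\lambda^2
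\]
for all $T$. Since $m\le\J(y^T)$, it follows that
\[
\J(y^T)-m\le8\gamma\lambda^2,\qquad
\J(0)-m\ge(\delta-5\gamma)\lambda^2.
\]

Suppose that $\J-m=\sum_T\mathcal E_T$ is a certificate of order $2k-2$.
The function $y^T$ vanishes on $T$ and, being affine on cells, on every
cell with both endpoints in $T\cup\{a,b\}$. Hence
\[
\mathcal E_T(0)=\mathcal E_T(y^T)\le\J(y^T)-m\le8\gamma\lambda^2.
\]
Summing over $T$ gives $\delta-5\gamma\le8\cdot2^N\gamma$, contrary to
the choice of $\gamma$. The last assertion now follows from
Theorem~\ref{thm:main}(ii).
\end{proof}

\begin{corollary}
\label{cor:R}
Let $\T=\R$ and $q\ge1$. There are smooth positive Lagrangians for which
no measurable function $E\ge0$ satisfies
\[
\J(y)-m=\int_{[a,b]^q}
E\Bigl(\bigl(\tau_j,y(\tau_j),y'(\tau_j)\bigr)_{j=1}^q\Bigr)\,
d\tau_1\cdots d\tau_q\qquad\text{for all }y\in\A.
\]
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:sharp} with $k=q+1$ and any partition into $2^k$
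cells. Splitting the domain of integration into products of cells would
give a certificate of order $2q=2k-2$.
\end{proof}

Simple problems need little memory, as the first example shows. The
second shows that Theorem~\ref{thm:main} extends neither to Lagrangians
of variable sign nor to maximizers.

\begin{example}
Let $a=0$, $L_\Delta=L_\nabla=v^2$, $y(0)=0$ and $y(b)=b$. In
\cite[Example~1]{MT} the function $\hat y(t)=t$ is found as a candidate.
Put $w_i=2(y(t_i)-t_i)$ and
\[
\tilde A_s=\int_{t_{s-1}}^{t_s}\bigl(1+(y^\Delta-1)^2\bigr)\Delta t,\qquad
\tilde B_s=\int_{t_{s-1}}^{t_s}\bigl(1+(y^\nabla-1)^2\bigr)\nabla t.
\]
Then $A_s-\tilde A_s=B_s-\tilde B_s=w_s-w_{s-1}$. The potentials
$\Phi_{ir}=w_iB_r$ and $\Psi_{si}=\tilde A_sw_i$ give
$\mathcal L_{sr}=\tilde A_s\tilde B_r$, which $\hat y$ minimizes. So
$\hat y$ is a global minimizer.
\end{example}

\begin{example}
Let $\T=\{t_0,\dots,t_N\}$, $\alpha=\beta=0$, and
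$Z(y)=\sum_{i=1}^{N-1}\sin y(t_i)-1$. This is both a delta and a nabla
integral of bounded smooth Lagrangians. We have $Z(0)^2=1$, while $Z$
vanishes when any one interior value is changed from $0$ to $\pi/2$. So a
function between $0$ and $Z^2$ that ignores an interior node vanishes at
$y=0$. Hence $\J=Z\cdot Z$ has no certificate of order less than $N-1$.
For large $C$, the product $\J=(C+Z)(C-Z)$ has positive Lagrangians, and
the same obstruction applies to $\sup\J-\J=Z^2$.
\end{example}


\section{Conclusion}

For nonnegative continuous Lagrangians, the global minimizers of the
delta-nabla functional among Lipschitz functions with fixed endpoints are
characterized by the inequalities \eqref{eq:HJ}. This answers, for such
problems, the question of sufficient conditions raised in \cite{MT:iso}.
It also measures the nonlocality of the functional of \cite{MT}. On a
partition into $N=2^k\ge4$ cells, a single integral has a certificate of
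order $2$, while a product of two needs order exactly $2k-1$ in the worst
case. The proof of Lemma~\ref{lem:coh} is specific to two factors, and we
do not know whether logarithmic order suffices for three.


\end{document}
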